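# A short proof of the consistency theorem for PBIC and PBIC* in the group means problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the theorem of Bayarri, Berger, Jang, Ray, Pericchi and Visser on consistency and inconsistency of the criteria PBIC and PBIC\*. The setting is the normal group means problem with unit variance, a fixed number $r$ of replicates, a growing number of groups, and an average squared mean that converges to a limit $\tau^2$. For either criterion, the difference between the two models lies between two linear functions of one chi-square statistic, and all parts of the theorem follow from the mean and variance of that statistic. The argument also narrows the gap between the consistency and inconsistency thresholds for $\tau^2$, from $2/r$ to $\log[2(1+r)]/r^2$.

**KEYWORDS**

Bayes factors; consistency; group means; growing dimension; Jensen's inequality; model selection.

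## 1. Background

### 1.1. *The original theorem (Bayarri et al., 2019)*

Let $X_{ij}\sim N(\mu_i,1)$ be independent, for $i=1,\ldots,p$ and $j=1,\ldots,r$, with $r\ge1$ fixed. The null model $M_0:\mu_1=\cdots=\mu_p=0$ is to be compared with the full model $M_1$, in which the $p$ means are free parameters.

The prior-based Bayesian information criterion (PBIC) and its variant PBIC\* were introduced in [1]. For either one, let $\Delta$ be its value for $M_1$ minus its value for $M_0$, so that $M_1$ is selected when $\Delta<0$. Each mean has effective sample size $r$, and the definitions in [1] read

$$
\Delta=p\log(1+r)-r\sum_{i=1}^p\bar X_i^2-2\sum_{i=1}^p\log\frac{1-e^{-u_i}}{\sqrt{2u_iv_i}}\,, \tag{1}
$$

where $\bar X_i$ is the average of group $i$ and

$$
v_i=\frac{r\bar X_i^2}{1+r},\qquad
u_i=\begin{cases}v_i&\text{for PBIC},\\ \min\{v_i,1.3\}&\text{for PBIC}^*.\end{cases}
$$

We ignore the event, of probability zero, that some $v_i$ vanishes.

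The criterion is *consistent* under $M_0$ if $\Delta\to+\infty$ in probability as $p\to\infty$, and under $M_1$ if $\Delta\to-\infty$ in probability. Throughout, write

$$
L=\log2+\log(1+r),\qquad \tau_p^2=\frac1p\sum_{i=1}^p\mu_i^2 .
$$

**Result 1.1** ([1], Theorem 5.2)**.** *In this setting, both criteria are consistent under $M_0$. Under $M_1$, if $\tau_p^2\to\tau^2$, both are consistent when $\tau^2>(L+1)/r$ and inconsistent when $\tau^2<(L-1)/r$.*

### 1.2. *Difficulties in the original proof*

The only earlier proof that we know of is the one in [1]. Most of it concerns consistency under $M_1$, for which the last sum in (1) is bounded using $(1-e^{-v})/v\ge 1/(1+v)$. This leaves three problems.

**Problem 1. The bound is nonlinear in the $v_i$.** The terms $\log(1+v_i)$ are reduced to a function of $\tau^2$ by taking expectations, using concavity, and applying the arithmetic–geometric mean inequality. Returning from expectations to the data then takes a second law of large numbers, for nonlinear terms that are not identically distributed.

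**Problem 2. The resulting condition is implicit.** It is

$$
L+2\log\frac{2+r+r\tau^2}{1+r}<1+r\tau^2 .
$$

An explicit threshold is extracted by proving monotonicity in $\tau^2$, inserting a trial value, proving monotonicity in $r$, and checking the case $r=1$ numerically.

**Problem 3. The bound must be transferred to PBIC\*.** This uses a further inequality between the two criteria.

A bound that is linear in $v_i$, and is proved for both criteria together, removes all of these steps.

### 1.3. *Related work*

Stone [7] showed that BIC can be inconsistent when the number of means grows. Berger, Ghosh and Mukhopadhyay [2] studied Bayes factors for this problem, finding consistency for a multivariate Cauchy prior and inconsistency at small $\tau^2$ for certain other scale mixtures of normals (see also [3], Section 3.1). Similar regions of inconsistency were found in [5] and [6]. Lockhart [4] considered independent normal priors, for which the log Bayes factor is exactly linear in $\sum_i\bar X_i^2$. Our upper bound on $\Delta$ is, in effect, a comparison with that elementary case.

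The lower bound on $\Delta$ used below, and its application to $M_0$ and to inconsistency, come from [1]. (The accepted manuscript prints that inequality in reverse, but uses it in the correct direction.) Bounding a marginal likelihood from below by Jensen's inequality is a standard device, and the instance needed here is the classical inequality between the geometric and logarithmic means. The contribution of this note is the resulting linear upper bound on $\Delta$ and its use under $M_1$.

### 1.4. *Overview of the paper*

Section 2 proves the linear bounds. Section 3 deduces Result 1.1, with a larger region of consistency. Only the definition (1) is assumed from [1].

## 2. Linear bounds for PBIC and PBIC*

**Lemma 2.1.** *Let $T_p=\frac rp\sum_{i=1}^p\bar X_i^2$. For both criteria, the difference (1) satisfies*

$$
L-T_p\ \le\ \frac{\Delta}{p}\ \le\ L-\frac{r}{1+r}\,T_p . \tag{2}
$$

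*Proof.* Rewrite (1) as

$$
\Delta=p(L-T_p)+\sum_{i=1}^p\left[-2\log\frac{1-e^{-u_i}}{u_i}+\log\frac{v_i}{u_i}\right].
$$

The first term in the bracket lies in $[0,u_i]$, because

$$
1\ \ge\ \frac{1-e^{-u_i}}{u_i}=\int_0^1e^{-\lambda u_i}\,d\lambda\ \ge\ e^{-u_i/2},
$$

the last step being Jensen's inequality. For the second term, either $u_i=v_i$ or $1<u_i<v_i$, so

$$
0\le\log\frac{v_i}{u_i}\le\frac{v_i-u_i}{u_i}\le v_i-u_i .
$$

Hence the bracket lies in $[0,v_i]$. Since $\sum_iv_i=pT_p/(1+r)$, this gives (2). □

## 3. Consistency of PBIC and PBIC* as $p\to\infty$

**Theorem 3.1.** *In the group means problem with unit variance and fixed $r\ge1$, suppose that $\tau_p^2\to\tau^2<\infty$. For both criteria, in probability,*

$$
\Delta\to+\infty\quad\text{if}\quad r\tau^2<L-1;\qquad\quad
\Delta\to-\infty\quad\text{if}\quad r\tau^2>L-1+\frac Lr\,. \tag{3}
$$

*In particular, Result 1.1 holds.*

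*Proof.* The statistic $T_p$ is the average of the squares of independent $N(\sqrt r\,\mu_i,1)$ variables. It therefore has mean $1+r\tau_p^2$ and variance $(2+4r\tau_p^2)/p$. By Chebyshev's inequality, $T_p\to1+r\tau^2$ in probability.

Under the first condition in (3), the left side of (2) thus has a positive limit. Under the second, the right side of (2) has a negative limit. This proves (3).

The first part of (3) gives the inconsistency in Result 1.1. It also gives consistency under $M_0$, where $\tau^2=0$, since $L\ge\log4>1$. Finally, $L=\log 2+\log(1+r)<1+r\le2r$, so that $L-1+L/r<L+1$. The second part of (3) therefore covers every $\tau^2>(L+1)/r$. □

The proof of Result 1.1 is now complete, and we close with some comments.

Theorem 3.1 leaves undecided an interval of values of $\tau^2$ of length $L/r^2$, compared with $2/r$ in Result 1.1. We do not claim that either endpoint is optimal. Some values, rounded to three decimals, are as follows.

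| $r$ | Inconsistent below | Consistent above (Theorem 3.1) | Consistent above (Result 1.1) |
|---|---|---|---|
| 1 | 0.386 | 1.773 | 2.386 |
| 2 | 0.396 | 0.844 | 1.396 |
| 10 | 0.209 | 0.240 | 0.409 |

The upper bound in (2) has a Bayesian reading. If $B_{10}$ is the Bayes factor of $M_1$ to $M_0$ under independent $N(0,1)$ priors on the means, the bound says exactly that $\Delta\le-2\log B_{10}+p\log2$. Both criteria thus penalize the full model by at most $\log 2$ per parameter more than the normal unit information prior does.

The limits in (3) also hold almost surely. With the independent standard normal variables $Z_i=\sqrt r(\bar X_i-\mu_i)$, write

$$
T_p=\frac1p\sum_{i=1}^pZ_i^2+W_p+r\tau_p^2,\qquad
W_p=\frac{2\sqrt r}{p}\sum_{i=1}^p\mu_iZ_i\sim N\!\left(0,\frac{4r\tau_p^2}{p}\right).
$$

The first term tends to 1 by the strong law, and $W_p\to0$ almost surely because $\sum_pE[W_p^4]<\infty$. Hence $T_p\to1+r\tau^2$ almost surely, and (2) applies as before.

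Consistency under $M_1$ holds for $\tau^2=\infty$ as well. In that case $E[T_p]\to\infty$ and $\mathrm{Var}(T_p)/E[T_p]^2\le4/p$, so $T_p\to\infty$ in probability, and (2) gives $\Delta\to-\infty$ in probability.
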